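\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ET}{\mathrm{E}_{\Theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Proof of the Geiger--Heckerman Characterization
of the Wishart, Normal, and Normal-Wishart Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Geiger and Heckerman that, in
three or more dimensions, global parameter independence characterizes the
Wishart, normal, and normal-Wishart distributions. The proof multiplies
the prior of the precision matrix $W$ by $e^{-\tr(\Theta W)}$, which
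preserves the independence assumptions. One product of block matrices
shows that each principal submatrix of the inverse of the new mean depends
only on the same submatrix of $\Theta$. The symmetry of covariances then
makes this inverse affine in $\Theta$, and integration gives the Wishart
Laplace transform. We use no induction on the dimension, no regularity
theory for functional equations, and no earlier characterization theorem.
Only $n$ of the $2^n-2$ independence conditions are needed, and in the
Wishart case a density need not be assumed.
\end{abstract}

\section{Introduction}

Bayesian methods for learning a directed acyclic graphical (DAG) model
commonly take the parameters attached to different nodes to be independent
a priori (Spiegelhalter and Lauritzen, 1990; Dawid and Lauritzen, 1993).
This assumption is called {\em global parameter independence}. Geiger and
Heckerman (1999, 2002) discovered that, when it is imposed on all complete
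Gaussian DAG models over three or more variables, it leaves just one
family of priors, the normal-Wishart family.

To state their result, let $\Omega_n$ be the open convex cone of
$n\times n$ positive-definite symmetric matrices, and let $\mu\in\R^n$ and
$W\in\Omega_n$ be the mean and the precision matrix of a Gaussian vector.
A {\em partitioning} is an ordered pair $(A,B)$ of non-empty complementary
subsets of $\{1,\ldots,n\}$. For a given partitioning, we write
\[
S=W_{AA}-W_{AB}W_{BB}^{-1}W_{BA},\qquad
m=\mu_B+W_{BB}^{-1}W_{BA}\,\mu_A .
\]
Depending on which parameters are unknown, global parameter independence
requires the following for every partitioning:
\begin{align}
&S \text{ is independent of } \{W_{AB},W_{BB}\}
  &&\text{($W$ unknown)}, \tag{W}\\
&\mu_A \text{ is independent of } m
  &&\text{($\mu$ unknown)}, \tag{N}\\
&\{\mu_A,S\} \text{ is independent of } \{m,W_{AB},W_{BB}\}
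  &&\text{(both unknown)}. \tag{NW}
\end{align}
We write $N(\eta,\Lambda)$ for the normal distribution with mean $\eta$
and precision matrix $\Lambda$. The Wishart distribution with parameters
$\alpha>n-1$ and $T\in\Omega_n$ has a pdf on $\Omega_n$ proportional to
$|W|^{(\alpha-n-1)/2}e^{-\tr(TW)/2}$. The pair $(\mu,W)$ is normal-Wishart
if $W$ is Wishart and $\mu$ given $W$ is $N(\eta,\gamma W)$, for constants
$\eta\in\R^n$ and $\gamma>0$.

\vspace{1ex}
\noindent
{\bf Theorem (Geiger and Heckerman)}
{\em
\begin{enumerate}
\item[(i)] Let $n\ge3$ and let $W$ have a pdf on $\Omega_n$. Then $W$ is
Wishart if and only if {\rm (W)} holds for every partitioning.
\item[(ii)] Let $n\ge2$, let $W\in\Omega_n$ be a fixed matrix without zero
entries, and let $\mu$ have a pdf. Then $\mu$ is $N(\eta,\gamma W)$ for
some $\eta$ and some $\gamma>0$ if and only if {\rm (N)} holds for every
partitioning.
\item[(iii)] Let $n\ge3$ and let $(\mu,W)$ have a pdf on
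$\R^n\times\Omega_n$. Then $(\mu,W)$ is normal-Wishart if and only if
{\rm (NW)} holds for every partitioning.
\end{enumerate}
}

The original proof of (i) is an induction on $n$. Its base case depends on
the general solution of a functional equation for $2\times2$ matrices,
which is derived in Geiger and Heckerman (2002) with the help of the
regularity theorems of J\'{a}rai (1986, 1998). Part (ii) takes a second
induction, which starts from the Skitovich-Darmois theorem. Massam and
Weso{\l}owski (2006) characterize the Wishart distribution using only
three pairs of partitionings, by way of a converse to a matrix version of
the Matsumoto-Yor property. Matrix converses of this kind are themselves
proven by solving functional equations for densities, under regularity
assumptions (Letac and Weso{\l}owski, 2000; Ko{\l}odziejek, 2017; Letac,
Piccioni, and Weso{\l}owski, 2026).

The contribution of this paper is a proof of all three parts from means
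and covariances. We reweight the prior by an exponential factor and study
how its moments vary with the factor. These moments are finite and smooth
for every prior, so the positivity and smoothness of an unknown pdf never
have to be assumed or established. Beyond calculus, matrix algebra, and
conditioning, we need only the fact that a distribution is determined by
its Laplace transform on an open set where the transform is finite.

The general ideas have precedents. That parameter independence survives
Bayesian updating is due to Spiegelhalter and Lauritzen (1990), and Geiger
and Heckerman use it to compute marginal likelihoods. Turning independence
into identities for a Laplace transform is the method of Lukacs (1955),
applied to other Wishart characterizations by Olkin and Rubin (1962) and
Letac and Massam (1998). The closest instance is the treatment of the
scalar Matsumoto-Yor property by Letac and Weso{\l}owski (2000). Our plan
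also resembles Johnson's sufficientness argument for the Dirichlet
distribution (Zabell, 1982), and the characterization of conjugate priors
by linear posterior means (Diaconis and Ylvisaker, 1979). What we add is
the way linearity is extracted from (W), in Steps~1 and~2 of
Theorem~\ref{thm:W}, and the short arguments for the other two parts.

Section~2 proves the easy direction of the theorem and sets up the
reweighting. The converses are Theorems~\ref{thm:W}, \ref{thm:N},
and~\ref{thm:NW} of Section~3. Section~4 states the consequence for DAG
models.

\section{Priors and Their Reweightings}

In this section we collect standard facts about block matrices
(Section~2.1) and exponential families (Section~2.2). A prime denotes
transposition.

\subsection{The Factorization of Conjugate Priors}

For any partitioning, any symmetric matrix $\Theta$, and any $x\in\R^n$,
\begin{align}
|W|&=|S|\,|W_{BB}|, \label{eq:det}\\
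\tr(\Theta W)&=\tr(\Theta_{AA}S)
  +\text{a function of }(\Theta,W_{AB},W_{BB}), \label{eq:tr}\\
x'Wx&=x_A'Sx_A+y'W_{BB}\,y,\qquad y=x_B+W_{BB}^{-1}W_{BA}x_A .
  \label{eq:quad}
\end{align}

\begin{lemma}\label{lem:easy}
The Wishart distribution, the distribution $N(\eta,\gamma W)$, and the
normal-Wishart distribution satisfy {\rm (W)}, {\rm (N)}, and {\rm (NW)},
respectively, for every partitioning.
\end{lemma}

\noindent{\bf Proof:}
The maps $W\mapsto(S,W_{AB},W_{BB})$ and, for each $W$,
$\mu\mapsto(\mu_A,m)$ are bijections onto product sets and have
Jacobian~1. Apply Equations~\ref{eq:det} through~\ref{eq:quad} with
$\Theta=T$ and $x=\mu-\eta$, noting that $y$ is then a function of
$(m,W_{AB},W_{BB})$. Each of the three pdfs splits into two factors, one
for each side of the asserted independence. \qed

\subsection{Exponential Reweighting}

To {\em reweight} a distribution by a positive integrable function is to
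multiply by that function and normalize. If $U$ and $V$ are independent,
then they remain independent after reweighting by a product $g(U)h(V)$,
and the new distribution of $U$ does not depend on $h$.

Call a random matrix $W\in\Omega_n$ {\em non-degenerate} if there is no
symmetric $X\ne0$ for which $\tr(XW)$ is almost surely constant. A matrix
that has a pdf is non-degenerate. For $\Theta\in\Omega_n$, let $\ET$
denote expectation after reweighting by $e^{-\tr(\Theta W)}$, and define
\[
L(\Theta)=\E\,e^{-\tr(\Theta W)},\qquad
M(\Theta)=\ET W,\qquad P(\Theta)=M(\Theta)^{-1}.
\]
Locally in $\Theta$ the weight is at most $e^{-\epsilon\tr W}$ for some
$\epsilon>0$, and $\tr W$ bounds all entries of $W$. Hence all moments are
finite and may be differentiated under the integral sign any number of
times. Let $D_X$ be the derivative with respect to $\Theta$ in the
direction of a symmetric matrix $X$, and let $p_j$ be the $j$-th column of
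$P$. Then
\begin{equation}\label{eq:DM}
D_X\log L=-\tr(MX),\qquad D_XM_{jk}=-\Cov_\Theta(W_{jk},\tr(XW)),
\end{equation}
and, because $D_XP=-P(D_XM)P$,
\begin{equation}\label{eq:DP}
D_XP_{jk}=\Cov_\Theta(p_j'Wp_k,\tr(XW)).
\end{equation}
Call $\Theta$ {\em generic} if all entries and all $2\times2$ minors of
$P(\Theta)$ are non-zero.

\begin{lemma}\label{lem:tilt}
{\rm (a)} If {\rm (W)} holds for a partitioning, then it also holds under
$\ET$, and the distribution of $S$ under $\ET$ depends only on
$\Theta_{AA}$.
{\rm (b)} If $W$ is non-degenerate, then the generic points are dense in
$\Omega_n$.
\end{lemma}

\noindent{\bf Proof:}
Part (a) holds because Equation~\ref{eq:tr} makes the weight a product.
For (b), note that $\tr(X\,D_XM)=-\Var_\Theta\tr(XW)<0$ whenever $X\neq0$.
So the derivative of $M$ is invertible, and by the inverse function
theorem $M$, and with it $P$, maps open sets to open sets. The product of
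the entries and $2\times2$ minors of a symmetric matrix is a non-zero
polynomial, which cannot vanish throughout an open set. \qed

\section{Characterization of the Three Distributions}

We now prove the converses, using only the $n$ partitionings in which
$B=\{i\}$ is a single index. We call these the {\em simple} partitionings.
For such a partitioning we list $i$ last and write
\[
w=W_{Ai},\qquad t=W_{ii},\qquad\text{so that}\qquad
S=W_{AA}-ww'/t,\qquad m=\mu_i+w'\mu_A/t .
\]

\begin{theorem}\label{thm:W}
Let $n\ge3$ and let $W$ be a non-degenerate random matrix in $\Omega_n$.
If {\rm (W)} holds for every simple partitioning, then $W$ is Wishart.
\end{theorem}

\noindent{\bf Proof:}
{\em Step 1: $P_{jk}$ depends only on $\Theta_{jj}$, $\Theta_{jk}$, and
$\Theta_{kk}$.}
We compare $M$ with the positive-definite symmetric matrix
\[
G=\ET\bigl[\,|W|\,W^{-1}\bigr]\big/\,\ET|W| ,
\]
which is finite and smooth because $|W|\,W^{-1}$ is a polynomial in $W$.
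Fix $i$. We have $|W|=t|S|$ and, by block inversion,
\[
W=\begin{pmatrix}S+ww'/t&w\\ w'&t\end{pmatrix},\qquad
|W|\,W^{-1}=|S|\begin{pmatrix}tS^{-1}&-S^{-1}w\\
 -w'S^{-1}&1+w'S^{-1}w/t\end{pmatrix}.
\]
Put
\[
\tau=\ET t,\qquad b=\ET w/\tau,\qquad R=\ET[ww'/t],\qquad
H=\ET\bigl[\,|S|\,S^{-1}\bigr]\big/\,\ET|S| .
\]
These are finite, since the entries of $S$ and of $ww'/t$ are bounded by
$\tr W$. By Lemma~\ref{lem:tilt}(a), $S$ is independent of $(w,t)$ under
$\ET$, and so
\[
M=\begin{pmatrix}\ET S+R&\tau b\\ \tau b'&\tau\end{pmatrix},\qquad
G=\begin{pmatrix}H&-Hb\\ -b'H&(1+\tr(HR))/\tau\end{pmatrix}.
\]
Multiplying, we find that row $i$ of $MG$ is zero except for its diagonal
entry
\begin{equation}\label{eq:di}
d_i=1+\tr\bigl(H(R-\tau bb')\bigr).
\end{equation}
Since $i$ was arbitrary, $G=P\,\mathrm{diag}(d_1,\ldots,d_n)$, and the
symmetry of $G$ gives $P_{jk}d_k=P_{jk}d_j$. Thus the $d_i$ are equal at
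generic points, and by Lemma~\ref{lem:tilt}(b) and continuity they are
equal everywhere. Calling their common value $\lambda(\Theta)$, we have
$G=\lambda P$ and $\lambda>0$.

In particular, $H=\lambda P_{AA}$. Block inversion of $M$ gives
$R-\tau bb'=(P_{AA})^{-1}-\ET S$. Equation~\ref{eq:di} therefore reads
$\lambda=1+(n-1)\lambda-\tr(H\,\ET S)$, that is,
\begin{equation}\label{eq:key}
(n-2)\,\lambda=\tr(H\,\ET S)-1 .
\end{equation}
Both $H$ and $\ET S$ are determined by the distribution of $S$, so they
depend only on $\Theta_{AA}$. Because $n\ge3$, the same is true of
$\lambda$, and hence of $P_{AA}=H/\lambda$. In other words, the partial
derivatives of $P_{jk}$ with respect to the entries in row $i$ of $\Theta$
vanish for every $i\notin\{j,k\}$. As $\Omega_n$ is convex, this proves
the claim.

\vspace{1ex}
\noindent
{\em Step 2: $D_XP=cX$ for a constant $c>0$.}
Consider the bilinear forms
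\[
Q_{jk}(x,y)=\Cov_\Theta(p_j'Wp_k,\;x'Wy).
\]
By Equation~\ref{eq:DP}, $Q_{jk}(x,y)$ is the derivative of $P_{jk}$ in
the direction $(xy'+yx')/2$. By Step~1, it involves only coordinates $j$
and $k$ of $x$ and $y$. In particular, $Q_{ll}(x,y)=c_lx_ly_l$, where
$c_l=\partial P_{ll}/\partial\Theta_{ll}$ depends only on $\Theta_{ll}$.
The symmetry of covariance gives
\begin{equation}\label{eq:sym}
Q_{jk}(p_l,p_l)=Q_{ll}(p_j,p_k)=c_lP_{jl}P_{kl}
\qquad\text{for all } j,k,l.
\end{equation}
For $j=k$ this says that $c_jP_{jl}^2=c_lP_{jl}^2$, so $c_1=\cdots=c_n$ at
generic points and hence everywhere. Being functions of different
variables, they all equal one constant $c$. It is positive because
$cP_{11}^2=\Var_\Theta(p_1'Wp_1)$.

Now let $j\ne k$ and let $\Theta$ be generic. By Equation~\ref{eq:sym},
the quadratic form $Q_{jk}(x,x)-cx_jx_k$ in the two variables $(x_j,x_k)$
vanishes at the points $(P_{jl},P_{kl})$, $l=1,2,3$. These points span
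three different lines, whereas a non-zero quadratic form in two variables
vanishes on at most two lines. Hence $Q_{jk}(x,x)=cx_jx_k$. We have shown
that $D_XP=cX$ for $X=xx'$. This extends to all symmetric $X$ by
linearity, and to all $\Theta$ by continuity.

\vspace{1ex}
\noindent
{\em Step 3: Integration.}
Put $\alpha=2/c$. By Step~2, $P=(T+2\Theta)/\alpha$ for a constant
symmetric matrix $T$, which is positive semidefinite because it is the
limit of $\alpha P$ as $\Theta\to0$. By Equation~\ref{eq:DM}, $L(\Theta)$
is a constant multiple of $|T+2\Theta|^{-\alpha/2}$. Since $L(\Theta)\to1$
as $\Theta\to0$, we obtain $|T|>0$ and
\[
L(\Theta)=|T|^{\alpha/2}\,|T+2\Theta|^{-\alpha/2}.
\]
This is the Laplace transform of the Wishart distribution with parameters
$\alpha$ and $T$, provided that $\alpha>n-1$.

To check this inequality, note that $D_XM=-(2/\alpha)MXM$, so that
Equation~\ref{eq:DM} gives
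$\Cov_\Theta(W_{jk},W_{lr})=(M_{jl}M_{kr}+M_{jr}M_{kl})/\alpha$. For
$j,k\in A$, the independence of $t$ and $S$ now yields
\[
\tau\,\ET S_{jk}=\ET[W_{ii}W_{jk}-W_{ij}W_{ik}]
=(1-1/\alpha)(M_{ii}M_{jk}-M_{ij}M_{ik}).
\]
Thus $\ET S=(1-1/\alpha)(P_{AA})^{-1}$. With $H=\lambda P_{AA}$,
Equation~\ref{eq:key} becomes $\lambda\,(\alpha-n+1)=\alpha$. Since
$\lambda$ and $\alpha$ are positive, $\alpha>n-1$. \qed

\vspace{1ex}
When only the mean is unknown, a Gaussian weight plays the same role.

\begin{theorem}\label{thm:N}
Let $n\ge2$, let $W\in\Omega_n$ be a fixed matrix without zero entries,
and let $\mu$ have a pdf. If {\rm (N)} holds for every simple
partitioning, then $\mu$ is $N(\eta,\gamma W)$ for some $\eta\in\R^n$ and
$\gamma>0$.
\end{theorem}

\noindent{\bf Proof:}
For $s\in\R^n$, reweight by $e^{s'\mu-\mu'W\mu/2}$. The function
$K(s)=\log\E\,e^{s'\mu-\mu'W\mu/2}$ is finite and smooth, and its Hessian
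$C(s)$ is the reweighted covariance matrix of $\mu$. By
Equation~\ref{eq:quad}, the weight is a function of $\mu_A$ times a
function of $m$. Hence $\mu_A$ remains independent of $tm=(W\mu)_i$, and
$(CW)_{ji}=0$ for all $j\ne i$.

Write $CW=\mathrm{diag}(d_1,\ldots,d_n)$. The symmetry of $WCW$ gives
$W_{jk}d_k=W_{jk}d_j$, and therefore $C=d(s)W^{-1}$ for a scalar $d(s)>0$.
The map $W\nabla K$ has Jacobian matrix $d(s)I$. So its $j$-th component,
and with it $d$, depends only on $s_j$. As this holds for both $j=1$ and
$j=2$, $d$ is constant.

Thus $K$ is quadratic, and the distribution reweighted with $s=0$ is
normal with precision matrix $W/d$. Dividing out the weight, we see that
the pdf of $\mu$ is proportional to $e^{h'\mu-\gamma\mu'W\mu/2}$ for some
vector $h$, where $\gamma=1/d-1$. Such a function is integrable only if
$\gamma>0$. \qed

\vspace{1ex}
When both parameters are unknown, we apply Theorem~\ref{thm:N}
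conditionally on $W$. What remains is to show that the resulting $\gamma$
and $\eta$ do not vary with $W$.

\begin{theorem}\label{thm:NW}
Let $n\ge3$ and let $(\mu,W)$ have a pdf on $\R^n\times\Omega_n$. If
{\rm (NW)} holds for every simple partitioning, then $(\mu,W)$ is
normal-Wishart.
\end{theorem}

\noindent{\bf Proof:}
Condition (NW) implies (W), so $W$ is Wishart by Theorem~\ref{thm:W}. In
particular, its distribution has the same null sets as Lebesgue measure on
$\Omega_n$. All statements below hold outside such a null set.

Conditioning on $W$ is the same as conditioning on $(S,w,t)$. By (NW),
$\mu_A$ and $m$ are then independent, the conditional distribution of
$\mu_A$ depends only on $S$, and that of $m$ depends only on $(w,t)$.
Almost every $W$ has no zero entries, so by Theorem~\ref{thm:N}, $\mu$
given $W$ is $N(\eta(W),\gamma(W)W)$. The functions $\eta$ and $\gamma$
are measurable, being determined by conditional moments. By
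Equation~\ref{eq:quad}, given $W$,
\[
\mu_A\sim N(\eta_A,\gamma S),\qquad m\sim N(\eta_i+w'\eta_A/t,\;\gamma t).
\]
Hence $\gamma$ is both a function of $S$ and a function of $(w,t)$. It is
therefore independent of itself, and so is constant. Moreover,
$\eta_A=\eta_A(S)$ is a function of $S$, and for some function $g$,
\begin{equation}\label{eq:eta}
\eta_i(W)+w'\eta_A(S)/t=g(w,t).
\end{equation}

Let $\sigma_i$ change the signs of the off-diagonal entries in row and
column $i$ of $W$, so that $(S,w,t)$ becomes $(S,-w,t)$. This map
preserves $\Omega_n$ and Lebesgue measure. Since it fixes $S$, we have
$\eta_j\circ\sigma_i=\eta_j$ whenever $j\ne i$. But $\sigma_i$ is the
composition of all the $\sigma_k$ with $k\ne i$, so
$\eta_i\circ\sigma_i=\eta_i$ as well. Subtracting Equation~\ref{eq:eta} at
$\sigma_i(W)$ from the same equation at $W$, we get
\[
2w'\eta_A(S)/t=g(w,t)-g(-w,t).
\]
The right side does not involve $S$. By Fubini's theorem, any two values
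$S$ and $\tilde S$ outside a null set satisfy
$w'(\eta_A(S)-\eta_A(\tilde S))=0$ for almost every $w\in\R^{n-1}$. So
$\eta_A$ is constant, and two choices of $i$ show that $\eta$ is
constant. \qed

\vspace{1ex}
Together with Lemma~\ref{lem:easy}, these three theorems prove the theorem
stated in the Introduction.

\section{A Few Orderings versus All Orderings}

A complete Gaussian DAG model is given by an ordering of
$X_1,\ldots,X_n$. The parameters of a node are the intercept, the
coefficients, and the residual variance in its regression on the earlier
nodes. Because Section~3 uses only simple partitionings, $n$ of the $n!$
orderings already determine the family of priors.

\begin{corollary}
Let $n\ge3$ and let $(\mu,W)$ have a pdf. The following are equivalent.
\begin{enumerate}
\item[(a)] In every ordering, the parameters of the $n$ nodes are mutually
independent.
\item[(b)] For each $i$, this holds in at least one ordering that ends
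with $X_i$.
\item[(c)] The pair $(\mu,W)$ is normal-Wishart.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof:}
Let $A$ be an initial segment of an ordering. The marginal distribution of
$X_A$ is $N(\mu_A,S)$, and the distribution of $X_B$ given $X_A=x_A$ is
$N(m-W_{BB}^{-1}W_{BA}x_A,W_{BB})$. So the parameters of the nodes in $A$
correspond one-to-one to $\{\mu_A,S\}$, and those of the nodes in $B$ to
$\{m,W_{AB},W_{BB}\}$. Mutual independence in this ordering is therefore
equivalent to (NW) for all of its non-empty proper initial segments. Now
(b) implies (c) by Theorem~\ref{thm:NW}, (c) implies (a) by
Lemma~\ref{lem:easy}, and (a) contains (b). \qed

\section{Discussion}

The restriction $n\ge3$ enters the proof of Theorem~\ref{thm:W} in two
places: the factor $n-2$ in Equation~\ref{eq:key}, and the three lines in
Step~2. It cannot be dropped. As Geiger and Heckerman point out, for $n=2$
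condition (W) survives when a Wishart distribution is reweighted by a
function of the off-diagonal entry. Their proof first classifies all the
bivariate solutions and then eliminates this extra function. Ours is
shorter because it uses the third coordinate from the start, and for the
same reason it does not recover the bivariate classification. Nor does it
recover, for general $n$, the version of Massam and Weso{\l}owski (2006)
with three pairs of partitionings.

Theorem~\ref{thm:W} replaces the existence of a pdf by non-degeneracy.
Some such hypothesis is necessary, since a diagonal matrix with arbitrary
independent positive diagonal entries satisfies (W) for every
partitioning.

Finally, the proof has a Bayesian reading. With a known mean of zero, the
weight $|W|e^{-\tr(\Theta W)}$ has the form of a Gaussian likelihood with
scatter matrix $2\Theta$, and $G$ is the corresponding posterior mean of
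the covariance matrix $W^{-1}$. Global parameter independence makes the
estimate of the covariance of two variables depend only on the data for
those two variables. Steps~1 and~2 show that, once a third variable is
present, it also makes this estimate affine in the scatter matrix.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Dawid, A.~P. and Lauritzen, S.~L. (1993). Hyper Markov laws in the
statistical analysis of decomposable graphical models. {\em Annals of
Statistics}, 21:1272--1317.

\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for
exponential families. {\em Annals of Statistics}, 7:269--281.

\item Geiger, D. and Heckerman, D. (1999). Parameter priors for directed
acyclic graphical models and the characterization of several probability
distributions. In {\em Proceedings of the Fifteenth Conference on
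Uncertainty in Artificial Intelligence}. Revised 2021, arXiv:1301.6697.

\item Geiger, D. and Heckerman, D. (2002). Journal version of the above,
with the same title. {\em Annals of Statistics}, 30:1412--1440. Revised
2021, arXiv:2105.03248.

\item J\'{a}rai, A. (1986). On regular solutions of functional equations.
{\em Aequationes Mathematicae}, 30:21--54.

\item J\'{a}rai, A. (1998). Regularity property of the functional equation
of the Dirichlet distribution. {\em Aequationes Mathematicae}, 56:37--46.

\item Ko{\l}odziejek, B. (2017). The Matsumoto-Yor property and its
converse on symmetric cones. {\em Journal of Theoretical Probability}, 30.
arXiv:1409.5256.

\item Letac, G. and Massam, H. (1998). Quadratic and inverse regressions
for Wishart distributions. {\em Annals of Statistics}, 26:573--595.

\item Letac, G., Piccioni, M., and Weso{\l}owski, J. (2026). GIG random
matrices and a Yang-Baxter extension of the Matsumoto-Yor property.
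arXiv:2602.12713.

\item Letac, G. and Weso{\l}owski, J. (2000). An independence property for
the product of GIG and gamma laws. {\em Annals of Probability},
28:1371--1383.

\item Lukacs, E. (1955). A characterization of the gamma distribution.
{\em Annals of Mathematical Statistics}, 26:319--324.

\item Massam, H. and Weso{\l}owski, J. (2006). The Matsumoto-Yor property
and the structure of the Wishart distribution. {\em Journal of
Multivariate Analysis}, 97:103--123.

\item Olkin, I. and Rubin, H. (1962). A characterization of the Wishart
distribution. {\em Annals of Mathematical Statistics}, 33:1272--1280.

\item Spiegelhalter, D.~J. and Lauritzen, S.~L. (1990). Sequential
updating of conditional probabilities on directed graphical structures.
{\em Networks}, 20:579--605.

\item Zabell, S.~L. (1982). W.~E. Johnson's ``sufficientness'' postulate.
{\em Annals of Statistics}, 10:1090--1099.

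\end{list}

\end{document}
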